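\documentclass{article}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Optimal Signal Planting in Algorithmic Collective Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collective plants a signal when it edits its share of a firm's training data so that inputs carrying the signal receive a label of its choice. Hardt, Mazumdar, Mendler-D\"unner and Zrnic guarantee success $1-c$, where $c$ compares the population's opposition to the signal with the size of the collective. Later refinements analyze the same strategy, whose failure rate can stay near $c$ however much data is available. We show that pooled data removes this loss, and we determine how quickly. If the signal has base frequency at most $\xi$ and each member consults $k$ pooled records, the guarantee rises to $\min\{1,(1-c)/(1-\xi)^k\}$, and we prove a matching converse. With $n$ members and $K$ signal points, the minimax failure rate is $\exp(-(I+o(1))n/K)$ as $K$ and $n/K$ grow, for an explicit exponent $I$ that is positive whenever $c<1$. For rare signals we also find, up to universal constants, the minimax failure rate against approximate risk minimizers of VC dimension $d$.
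\end{abstract}

\section{Introduction}

Workers and consumers supply the data on which digital platforms train their models. One person's data has almost no effect on the result, but a group that coordinates its contributions can change what is learned. \citet{hardt} made this precise. Their main theorem says that a small collective can teach a nearly optimal classifier to associate a rare signal with a chosen label. Each member simply attaches the signal and the label to their own record.

This strategy makes no use of what the other members know. It places the collective's weight where the signal will be used at test time, whereas the opposition sits where the signal occurs naturally. When the two distributions differ, the collective wins some inputs by a wide margin and narrowly loses the others.

In this paper we ask how well a collective can do when it uses its pooled records to locate the opposition. We give strategies that need no other access to the base distribution, together with matching impossibility results.

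\subsection{Our contribution}

Let $\alpha$ be the fractional size of the collective. Let $\xi$ bound the base probability of the signal set, let $\Delta$ bound the amount by which the target label trails there, and let $\gamma$ be the lead that the classifier needs before it follows the data. Theorem~1 of \citet{hardt} bounds the success by
\begin{equation}\label{eq:old}
S\ge 1-c,\qquad c=\frac{1-\alpha}{\alpha}\,\kappa\,\xi,\qquad \kappa=\frac{\Delta+\gamma}{1-\gamma}.
\end{equation}
We improve this guarantee in three settings.

\paragraph{Classification.}
In the model of \eqref{eq:old}, members who each consult $k$ pooled records achieve
\[
S\ge\min\Big\{1,\frac{1-c}{(1-\xi)^k}\Big\}
\]
(Theorem~\ref{thm:echo}). The case $k=0$ is \eqref{eq:old}. Whenever \eqref{eq:old} promises any success at all, a finite $k$ gives success exactly one. A fixed-point argument shows that this trade-off between information and success is optimal (Theorem~\ref{thm:local}).

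\paragraph{Finite data.}
With $n$ members and $K$ signal points, the expected failure can be made exponentially small in $n/K$ for every $c<1$ (Theorem~\ref{thm:finite}). We find the optimal exponent for all $\alpha,\xi,\Delta,\gamma$ with $c<1$ (Theorem~\ref{thm:exponent}). For $c$ and $\gamma$ bounded away from one, order $K/\alpha$ members suffice. For an evenly spread signal, earlier finite-sample bounds need order $K^2\log K/\alpha^2$ members to say anything, and they need not converge to one.

\paragraph{Risk minimization.}
Suppose that the firm minimizes training error to within $\eta$ over a class of VC dimension $d$ that can express the signal. For $\alpha\le1/2$, $\xi\le\alpha/12$ and $\eta\le\alpha$, the minimax failure rate is of order
\[
\frac dn\log\Big(1+\frac nd\Big)+\frac d{\alpha n}\log\Big(1+\frac{\xi n}d\Big)+\frac\eta\alpha ,
\]
logarithms included (Theorem~\ref{thm:vc}). The middle term replaces the loss $\xi/\alpha$ in \eqref{eq:old}. It is never larger, and it vanishes as $n$ grows.

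\subsection{Related work}

The closest work is that of \citet{gauthier}, who sharpen \eqref{eq:old} by treating each signal point separately and turn it into a finite-sample certificate that the collective can compute. \citet{battiloro} extend this certificate to several collectives, and \citet{bendov} study how success depends on the learning algorithm. For feature--label planting, all three keep the strategy of \citet{hardt}. An example in Section~\ref{sec:setup} shows that no analysis of that strategy can give our bounds.

The idea of outvoting a region by imitating its distribution with different labels is old. It underlies the method of induced distributions of \citet{kearns}. It is also the label-flipping subpopulation attack of \citet{jagielski}, which draws its points from auxiliary data. Our strategies use this idea, and for a collective that knows the base distribution it leads quickly to the threshold in Corollary~\ref{cor:mass}. What we add is the optimal performance under limited information: the curve in $k$, the exponent $I$, and the rate for VC classes. \citet{deng} separate attackers who see the training set from those who do not, in other learning problems. \citet{wang} bound the error of a backdoor in terms of the learner's risk and the poisoning rate, in the spirit of our term $\eta/\alpha$.

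Our proofs also draw on familiar tools. These are the change-of-measure method from large deviations, symmetrization with an offset \citep{liang}, and the sparse classes used in lower bounds for consistent learners \citep{auer}.

\section{Problem formulation}\label{sec:setup}

We work in the model of \citet{hardt}. Records $(x,y)$ come from a base distribution $\cP_0$ on $\cX\times\cY$, with $\cX$ countable and $\cY$ finite. A fraction $\alpha\in(0,1)$ of the population, the \emph{members}, replace their records by \emph{reports} with distribution $\cP^*$. They may change both features and labels. The \emph{outsiders} change nothing, so the firm trains a classifier $f$ on $\cP=\alpha\cP^*+(1-\alpha)\cP_0$. We write $\beta=\alpha/(1-\alpha)$, so that $c=\kappa\xi/\beta$.

The collective has a signal $g:\cX\to\cX$ and a target label $y^*$. The signal set is $\cX^*=g(\cX)$, and $\cQ$ is the law of $g(x)$ for $x\sim\cP_0$. Success is
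\[
S=\cQ\{u:f(u)=y^*\}.
\]
The \emph{critical mass} for a level $S^*$ is the infimum of the sizes $\alpha$ at which some strategy guarantees $S\ge S^*$.

\begin{definition}[Admissible distribution]
Fix $\xi\in(0,1)$ and $\Delta\in[0,1]$. We call $\cP_0$ admissible if $\cP_0(\cX^*)\le\xi$ and $\cP_0(u,y)-\cP_0(u,y^*)\le\Delta\,\cP_0(u)$ for all $u\in\cX^*$ and $y\in\cY$.
\end{definition}

\begin{definition}[Responsive classifier]
Fix $\gamma\in[0,1)$. A classifier is $\gamma$-responsive under $\cP$ if it predicts $y^*$ at every $u\in\cX^*$ such that
\[
\cP(u,y^*)-\cP(u,y)>\gamma\,\cP(u)\quad\text{for all }y\ne y^*.
\]
It is \emph{reluctant} if, in addition, it predicts $y^*$ at no other point of $\cX^*$.
\end{definition}

\citet{hardt} call a classifier $\epsilon$-suboptimal if it is Bayes optimal after each conditional label distribution is moved by at most $\epsilon$ in total variation. Such a classifier is $2\epsilon$-responsive. Their stated bound is \eqref{eq:old} with $\gamma=\epsilon/(1-\epsilon)$, which is the right margin when the perturbation is an $\epsilon$-contamination. \citet{battiloro} note this distinction. Our results hold for every $\gamma$, so they cover both conventions. With two labels, the reluctant classifier is $\epsilon$-suboptimal under the corresponding convention, with ties broken against the collective.

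We say that $f$ \emph{rejects} $u$ if $f(u)\ne y^*$. Our impossibility results use the \emph{paired universe} $\cU_K$, for finite or infinite $K$. It has features $u_i,v_i$ for $i\le K$, signal $g(u_i)=g(v_i)=u_i$, and two labels $y^*,\bar y$.

\paragraph{Why a new strategy?}
The \emph{basic strategy} of \citet{hardt} replaces $(x,y)$ by $(g(x),y^*)$. Suppose that $\xi\le c'<c<1$. On $\cU_2$, give $u_1,v_1,v_2$ the masses $\xi$, $c'-\xi$ and $1-c'$, and let every label be $\bar y$ with probability $(1+\Delta)/2$. A share $c'$ of the reports goes to $u_1$. Since $\beta c'<\kappa\xi$, the reluctant classifier rejects $u_1$, and $S\le1-c'$. The inequality $\beta c'<\kappa\xi$ is strict, so the same happens in large finite samples with probability tending to one. Meanwhile all other reports go to $u_2$, where nobody opposes them.

\section{Planting a signal in classification}

We first keep the infinite population, in which the pooled data lets a member draw independent records from $\cP_0$.

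\paragraph{Echo strategy.}
A member with record $(x,y)$ draws $k$ records from the pool. If any of them has features in $\cX^*$, the member takes the first such feature vector $u$ and reports $(u,y^*)$. Otherwise the member reports $(g(x),y^*)$.

\begin{theorem}\label{thm:echo}
For every admissible $\cP_0$ and every $\gamma$-responsive classifier, the echo strategy with $k\ge0$ draws achieves
\[
S\ge\min\Big\{1,\frac{1-c}{(1-\xi)^k}\Big\}.
\]
In particular, $S=1$ if $c<1$ and $k\ge\kappa/(\beta(1-c))$.
\end{theorem}

The number of draws does not depend on the size of the feature space, and the collective estimates nothing.

\begin{corollary}\label{cor:mass}
For every admissible $\cP_0$ and every $S^*\in(0,1]$, the critical mass against $\gamma$-responsive classifiers is at most
\[
\alpha_c=\frac{\kappa\xi}{1+\kappa\xi}.
\]
Equality holds for an admissible distribution on $\cU_1$.
\end{corollary}

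The bound that follows from \eqref{eq:old} is $\kappa\xi/(1-S^*+\kappa\xi)$, which tends to one as $S^*\to1$. For $\kappa=1$, $\xi=10^{-3}$ and $S^*=0.99$, it asks for about $9\%$ of the population. In fact $0.1\%$ is enough.

Echoing also helps when labels cannot be changed. For that case \citet{hardt} assume a lower bound on $\cP_0(y^*\mid x)$ at every $x$. We need only the overall frequency of the target label.

\begin{corollary}\label{cor:feature}
Let $p_0=\cP_0\{y=y^*\}>0$. There is a strategy that changes no label and achieves the bound of Theorem~\ref{thm:echo} with $c/p_0$ in place of $c$. It achieves $S=1$ for large $k$ whenever $c<p_0$.
\end{corollary}

We next show that echoing makes the best use of the $k$ draws. Call a strategy \emph{$k$-local} if each report is an independently randomized function of the member's own record and $k$ pooled records. The function may depend on $g$, $y^*$ and all parameters, but not on $\cP_0$.

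\begin{theorem}\label{thm:local}
Suppose that $(1-\xi)^{k+1}>1-c>0$. For all large $K$ and every $k$-local strategy on $\cU_K$, there is an admissible $\cP_0$ for which the success against the reluctant classifier satisfies
\[
S\le\frac{1-c}{(1-\xi)^k}+\frac1K .
\]
\end{theorem}

For $c<1$, this covers every $k$ at which the bound of Theorem~\ref{thm:echo} is below one, except the largest. At that single value the bound is already at least $1-\xi$.

\section{Planting a signal with finite data}

We now use the sampling model of \citet{gauthier}. There are $n$ members and $m$ outsiders with independent records from $\cP_0$. Thus $N=n+m$, $\alpha=n/N$ and $\beta=n/m$. A strategy is any randomized map from the members' $n$ records to $n$ reports. It sees neither $\cP_0$ nor the outsiders' records. The firm trains on the empirical distribution $\hat\cP$ of the reports and the outsiders' records, so $S$ is random.

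Let $C(u)$ be the number of members whose original features equal $u$. For a set $R$, write $C(R)=\sum_{u\in R}C(u)$, and let $T=C(\cX^*)$.

\subsection{Responsive classifiers}

Let $|\cX^*|=K<\infty$ and $c<1$. Put $\omega=(1+\gamma)/(1-\gamma)$ and $\pi=(1+\Delta)/2$, so that $\kappa=\pi\omega-(1-\pi)$. Define
\[
\psi(t)=\frac{\pi e^{\omega t}+(1-\pi)e^{-t}-1}{\beta},\qquad s(t)=-\log(1-\psi(t)).
\]
The function $\psi$ increases from $\psi(0)=0$ and reaches one at some $t_1>0$. Our exponents are
\begin{equation}\label{eq:I}
I_K=\max_{0\le t<t_1}\big\{t-\xi K(e^{s(t)/K}-1)\big\},\qquad I=\max_{0\le t<t_1}\big\{t-\xi s(t)\big\}.
\end{equation}
Both objectives vanish at zero, have slope $1-c>0$ there, and tend to $-\infty$ at $t_1$. The maxima are therefore positive and attained in the interior. Since $K(e^{s/K}-1)$ decreases to $s$, the sequence $I_K$ increases to $I$.

\paragraph{Echo-and-reserve strategy.}
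Let $t$ attain $I_K$, and let $B=s(t)/t$. If $BT\le n$, then for each $u\in\cX^*$ the collective assigns
\[
\Big\lfloor B\,C(u)+\frac{n-BT}{K}\Big\rfloor
\]
members to report $(u,y^*)$. Members left over play the basic strategy. If $BT>n$, everyone does.

The first summand answers the opposition that the collective has seen. The second is a reserve against opposition that its sample has missed.

\begin{theorem}\label{thm:finite}
Suppose that $c<1$, that $\cP_0$ is admissible, and that $f$ is $\gamma$-responsive under $\hat\cP$. Under the echo-and-reserve strategy, every $u\in\cX^*$ satisfies
\[
\Pr\{f(u)\ne y^*\}\le\frac{2|\cY|}{1-\alpha}\exp\Big(-\frac{n}{K}I_K\Big).
\]
Hence the same bound holds for $\E[1-S]$. Moreover, $I_K\ge\alpha(1-c)^2/(16\omega^2)$ for every $K$.
\end{theorem}

Solving for $n$, and taking a union bound over $\cX^*$ for the second claim, gives the following.

\begin{corollary}
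In the setting of Theorem~\ref{thm:finite}, $\E[1-S]\le\delta$ as soon as
\[
n\ge\frac{16\,\omega^2K}{\alpha(1-c)^2}\,\log\frac{2|\cY|}{(1-\alpha)\delta}.
\]
If this holds with $\delta/K$ in place of $\delta$, then $S=1$ with probability at least $1-\delta$.
\end{corollary}

To compare with Theorem~3.3 of \citet{gauthier}, take an exactly optimal classifier, for which the two models agree. Their bound counts a point where $y^*$ does not already lead only if $\alpha$ times its planted frequency exceeds a confidence radius of order at least $\sqrt{\log K/n}$. For frequencies of order $1/K$, this requires $n\gtrsim K^2\log K/\alpha^2$. Their bound also subtracts a term of order at least $n^{-1/2}$, and on the example of Section~\ref{sec:setup} its limit is at most $1-c'$.

No strategy has a better exponent than ours. Let $\mathcal E(n,K)$ be the infimum, over all strategies on $\cU_K$, of the supremum of $\E[1-S]$ over admissible $\cP_0$ and $\gamma$-responsive firms.

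\begin{theorem}\label{thm:exponent}
Fix $\alpha,\xi,\Delta,\gamma$ with $c<1$. If $K\to\infty$ and $n/K\to\infty$, at any rates, then
\[
\mathcal E(n,K)=\exp\Big(-(I+o(1))\frac nK\Big).
\]
\end{theorem}

For $\Delta=1$ and $\gamma=0$, the maximizer for $I$ is $e^t=(1-\alpha_c)/(1-\alpha)$, and
\[
I=\frac{\mathrm{kl}(\alpha_c\,\|\,\alpha)}{1-\alpha_c},
\]
where $\mathrm{kl}$ is the binary relative entropy. The exponent thus measures how far the collective is above its critical mass.

\subsection{Risk minimizers}

When the signal set is very large, the firm must generalize across signal points, and its capacity takes the place of $K$. Let $R_f$ be the set of points of $\cX^*$ that $f$ rejects. Let $f^+$ be the classifier equal to $y^*$ on $\cX^*$ and to $f$ elsewhere.

\begin{definition}[$(d,\eta)$-learner]
A firm is a $(d,\eta)$-learner if its output always satisfies
\[
R_f\in\cR\qquad\text{and}\qquad\hat\cP\{f(x)\ne y\}\le\hat\cP\{f^+(x)\ne y\}+\eta,
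\]
where $\cR$ is a family of subsets of $\cX^*$ of VC dimension at most $d$, fixed before the data are drawn.
\end{definition}

The inequality holds for every $\eta$-approximate empirical risk minimizer over a class closed under $f\mapsto f^+$. It also holds, with $\eta=2\epsilon$, if $f$ is Bayes optimal on $\cX^*$ for a joint distribution within total variation $\epsilon$ of $\hat\cP$. This is the firm of \citet{gauthier}, for which we may take $d=K$.

\paragraph{Split strategy.}
The first $\lceil n/2\rceil$ members play the basic strategy. The others report, with label $y^*$, $B=2\lceil m/n\rceil$ copies of each of the $T$ original feature vectors that lie in $\cX^*$. They stop if they run out of members, and any members left over play the basic strategy. This requires no knowledge of $\xi$, $\cR$, $d$ or $\eta$.

\begin{theorem}\label{thm:vc}
Let $n\ge2$, $d\ge1$, $\alpha\le1/2$, $\xi\le\alpha/12$ and $0\le\eta\le\alpha$, and define
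\[
\Gamma=\frac dn\log\Big(1+\frac nd\Big)+\frac d{\alpha n}\log\Big(1+\frac{\xi n}d\Big)+\frac\eta\alpha .
\]
There are universal constants $A_1,A_2>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\cP_0$ with $\cP_0(\cX^*)\le\xi$ and every $(d,\eta)$-learner, the split strategy has $\E[1-S]\le A_1\Gamma$.
\item[(b)] For every strategy on $\cU_\infty$, there are such a distribution and such a learner with $\E[1-S]\ge A_2\Gamma$. The learner can be taken to be an $\eta$-approximate empirical risk minimizer.
\end{enumerate}
\end{theorem}

The collective expects to hold at most $\xi n$ natural occurrences of the signal. While $\xi n\le d$, the middle term is of order $\xi/\alpha$, so a loss of the size in \eqref{eq:old} cannot be avoided. Once $\xi n$ is much larger than $d$, the pool reveals enough of the opposition for this loss to disappear.

\section{Discussion}

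The loss $c$ in \eqref{eq:old} comes from acting without shared information. Above the critical mass $\alpha_c$, the remaining failure depends on how much data the collective holds relative to the number of distinctions the firm can draw.

The gain has a cost. An echoing member reports features taken from someone else's record, which is a larger edit than applying $g$ to their own. Some such freedom is necessary: if members may report only $x$ or $g(x)$, the example of Section~\ref{sec:setup} still limits success to $1-c'$. In Theorem~\ref{thm:echo}, at most a fraction $1-(1-\xi)^k$ of the members echo.

Our optimality statements concern the worst case. For $c\ge1$ no positive success can be guaranteed in general, although the certificate of \citet{gauthier} may still be informative on a particular dataset. We have not determined the best exponent for fixed $K$, and we have not tested the strategies on trained neural networks or against firms that remove duplicates.

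\begin{thebibliography}{99}
\small
\bibitem[Auer and Ortner(2007)]{auer} P.~Auer and R.~Ortner. A new PAC bound for intersection-closed concept classes. \emph{Machine Learning}, 66, 2007.
\bibitem[Battiloro et~al.(2026)]{battiloro} C.~Battiloro, P.~Greiner, D.~Rancati, B.~Nestor, O.~Amezgar, and F.~Dominici. A statistical framework for algorithmic collective action with multiple collectives. arXiv:2605.06749, 2026.
\bibitem[Ben-Dov et~al.(2024)]{bendov} O.~Ben-Dov, J.~Fawkes, S.~Samadi, and A.~Sanyal. The role of learning algorithms in collective action. \emph{ICML}, 2024.
\bibitem[Deng et~al.(2020)]{deng} S.~Deng, S.~Garg, S.~Jha, S.~Mahloujifar, M.~Mahmoody, and A.~Thakurta. A separation result between data-oblivious and data-aware poisoning attacks. arXiv:2003.12020, 2020.
\bibitem[Gauthier et~al.(2025)]{gauthier} E.~Gauthier, F.~Bach, and M.~I. Jordan. Statistical collusion by collectives on learning platforms. \emph{ICML}, 2025.
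\bibitem[Hardt et~al.(2023)]{hardt} M.~Hardt, E.~Mazumdar, C.~Mendler-D\"unner, and T.~Zrnic. Algorithmic collective action in machine learning. \emph{ICML}, 2023. We refer to the revised version of arXiv:2302.04262.
\bibitem[Jagielski et~al.(2020)]{jagielski} M.~Jagielski, G.~Severi, N.~Pousette Harger, and A.~Oprea. Subpopulation data poisoning attacks. arXiv:2006.14026, 2020.
\bibitem[Kaas and Buhrman(1980)]{kaas} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34, 1980.
\bibitem[Kearns and Li(1993)]{kearns} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22, 1993.
\bibitem[Liang et~al.(2015)]{liang} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Sauer(1972)]{sauer} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13, 1972.
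\bibitem[Wang et~al.(2023)]{wang} G.~Wang et~al. Demystifying poisoning backdoor attacks from a statistical perspective. arXiv:2310.10780, 2023.
\end{thebibliography}

\appendix
\section{Proofs}

Several proofs use the same family of distributions on $\cU_K$. For $p\in[0,1]^K$ with $\sum_ip_i\le\xi$, let $\cP_p$ give mass $p_i$ to $u_i$ and mass $(1-\sum_jp_j)/K$ to each $v_i$. The label is $\bar y$ with probability $\pi=(1+\Delta)/2$, independently of the features. Every $\cP_p$ is admissible.

In the infinite population with $\cP_0=\cP_p$, write $a_i=\cP^*(u_i,y^*)$. Then
\[
\cP(u_i,y^*)-\cP(u_i,\bar y)-\gamma\cP(u_i)\le(1-\gamma)\alpha a_i-(1-\alpha)(\Delta+\gamma)p_i .
\]
Therefore
\begin{equation}\label{eq:reject}
\text{the reluctant classifier rejects $u_i$ whenever }a_i\le c\,p_i/\xi .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:echo}}

Let $\xi_0=\cP_0(\cX^*)\le\xi$ and $\rho=(1-\xi)^k$. For $u\in\cX^*$,
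\[
\cP^*(u)=\sum_{j=0}^{k-1}(1-\xi_0)^j\,\cP_0(u)+(1-\xi_0)^k\cQ(u)\ge\frac{1-\rho}{\xi}\cP_0(u)+\rho\,\cQ(u).
\]
Suppose that $f$ rejects $u$. All reports have label $y^*$, so responsiveness and admissibility give
\[
\alpha\cP^*(u)-(1-\alpha)\Delta\cP_0(u)\le\gamma\big(\alpha\cP^*(u)+(1-\alpha)\cP_0(u)\big).
\]
This says that $\cP^*(u)\le c\,\cP_0(u)/\xi$. Together with the first display, it yields
\[
\rho\,\cQ(u)\le(c-1+\rho)\,\cP_0(u)/\xi .
\]
Summing over the rejected points gives $\rho(1-S)\le(c-1+\rho)_+$, which is the stated bound. Finally, if $c<1$ and $k\ge\kappa/(\beta(1-c))$, then $\rho\le e^{-k\xi}\le e^{-c/(1-c)}\le1-c$. \qed

\subsection{Proofs of Corollaries~\ref{cor:mass} and~\ref{cor:feature}}

We have $c<1$ exactly when $\alpha>\alpha_c$, and then Theorem~\ref{thm:echo} gives $S=1$. If $\alpha\le\alpha_c$, take $K=1$ and $p_1=\xi$. Every strategy has $a_1\le1\le c$, so $S=0$ by \eqref{eq:reject}. This proves Corollary~\ref{cor:mass}.

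For Corollary~\ref{cor:feature}, a member with label $y^*$ plays the echo strategy, using one more pooled record in place of their own. Every other member keeps their label and reports features outside $\cX^*$, as in \citet{gauthier}. Such features exist because $\xi<1$. All reports in $\cX^*$ then have label $y^*$, and their masses are $p_0$ times those of the echo strategy. The preceding proof applies with $c/p_0$ in place of $c$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Let $\rho=(1-\xi)^{k+1}$ and $\theta=1-(1-c)/\rho$. The hypothesis gives $\theta\in(0,1)$ and $c>0$. Take $K\ge1/\theta$, and consider the distributions $\cP_p$ with $\sum_ip_i=\xi$.

With probability $\rho$, none of the $k+1$ records seen by a member lies in $\cX^*$. Conditionally on this event, the law of the records does not depend on $p$. Neither, then, does the conditional probability $\nu_i$ of the report $(u_i,y^*)$. Let $H$ consist of the $\lfloor\theta K\rfloor\ge1$ indices with the smallest $\nu_i$, so that $\sum_{i\in H}\nu_i\le\theta$. Each $a_i=a_i(p)$ is a polynomial in $p$, and
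\[
\sum_{i\in H}a_i(p)\le1-\rho+\rho\theta=c .
\]
On the simplex of vectors $p$ supported on $H$ with sum $\xi$, define
\[
\Phi_i(p)=\frac\xi c\Big(a_i(p)+\frac{c-\sum_{j\in H}a_j(p)}{|H|}\Big),\qquad i\in H.
\]
This is a continuous map of the simplex into itself. By Brouwer's theorem it has a fixed point $p$, and there $a_i(p)\le c\,p_i/\xi$ for all $i\in H$. By \eqref{eq:reject}, every $u_i$ with $i\in H$ is rejected. Each remaining signal point has $\cQ$-mass $(1-\xi)/K$. Hence
\[
S\le(1-\xi)\Big(1-\frac{|H|}K\Big)\le(1-\xi)(1-\theta)+\frac1K=\frac{1-c}{(1-\xi)^k}+\frac1K .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Write $\psi=\psi(t)$ and $s=s(t)$, so that $tB=s$ and $1-e^{-s}=\psi$. Fix $u\in\cX^*$. Let $p=\cP_0(u)$, and let $a$ be the number of reports at $u$. For $y\ne y^*$, define
\begin{equation}\label{eq:w}
w_y(x,y')=\one\{x=u\}\,\frac{\one\{y'=y\}-\one\{y'=y^*\}+\gamma}{1-\gamma},
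\end{equation}
and let $W_y$ be the sum of $w_y$ over the outsiders. All reports have label $y^*$. By responsiveness, $f$ can reject $u$ only if $W_y\ge a$ for some $y\ne y^*$.

\paragraph{The outsiders.}
Given $x=u$, the variable $w_y$ lies in $[-1,\omega]$ and has mean at most $\kappa=\pi\omega-(1-\pi)$. Bounding $e^{tw}$ by its chord on $[-1,\omega]$ gives $\E[e^{tw_y}\mid x=u]\le1+\beta\psi$. Hence
\[
\E e^{tW_y}\le(1+p\beta\psi)^m\le e^{np\psi}.
\]

\paragraph{The members.}
With $\xi_0=\cP_0(\cX^*)$,
\[
\E e^{-sC(u)+sT/K}=\big(1-p\psi e^{s/K}+\xi_0(e^{s/K}-1)\big)^n\le\exp\big(-np\psi+n\xi(e^{s/K}-1)\big).
\]

\paragraph{Combining the two.}
The samples are independent, and the unknown $p$ cancels in the product of the two bounds. By Markov's inequality,
\[
\Pr\Big\{W_y\ge B\,C(u)+\frac{n-BT}K-1\Big\}\le e^{t-tn/K}\,\E e^{tW_y-sC(u)+sT/K}\le e^te^{-nI_K/K}.
\]
Likewise, $\Pr\{BT>n\}\le e^{-tn/K}\,\E e^{sT/K}\le e^{-nI_K/K}$. Rejection of $u$ requires one of these $|\cY|$ events. Since $\psi<1$ and $\pi\ge1/2$, we have $e^t\le2(1+\beta)=2/(1-\alpha)$. This proves the probability bound. Averaging over $u\sim\cQ$ bounds $\E[1-S]$.

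\paragraph{The explicit estimate.}
Let $\delta=1-c$, and evaluate the objective for $I_1$ at $t=\alpha\delta/(8\omega^2)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $\alpha\le\beta$, we get
\[
\psi(t)\le\frac{\kappa t+\omega^2t^2}{\beta}\le\frac{\kappa t}\beta+\frac{\delta t}8 .
\]
Since $\kappa\le\omega$, it follows that $\psi(t)\le\delta/4$. It also follows that $\xi\psi(t)\le t(1-7\delta/8)$. Therefore
\[
I_K\ge I_1\ge t-\frac{\xi\psi(t)}{1-\psi(t)}\ge t\Big(1-\frac{1-7\delta/8}{1-\delta/4}\Big)\ge\frac{t\delta}2=\frac{\alpha\delta^2}{16\omega^2}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

The upper bound on $\mathcal E(n,K)$ follows from Theorem~\ref{thm:finite} and $I_K\to I$. For the lower bound, fix any strategy, let the firm be reluctant, and write $r=n/K$. We make a small fraction of the signal points heavy. We then estimate the chance that a heavy point looks light to the members and draws unusually strong opposition from the outsiders.

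\paragraph{The distributions.}
Fix $\delta\in(0,1)$ and $\xi'\in(0,\xi)$. Let $t\in(0,t_1)$ maximize $(1+2\delta)t-\xi's(t)$, and call the maximum $I'$. Writing $t-\xi's=\frac{\xi'}{\xi}(t-\xi s)+(1-\frac{\xi'}{\xi})t$ shows that
\begin{equation}\label{eq:Iprime}
I'\le I+(2\delta+1-\xi'/\xi)\,t_1 .
\end{equation}
Put $s=s(t)$, $\psi=\psi(t)$ and $\lambda=\xi'e^s$. The definition of $s$ and the first-order condition give
\[
\lambda-\xi'=\lambda\psi,\qquad\lambda\psi'(t)=1+2\delta .
\]
Choose $\theta\in(0,\delta/4)$ with $\xi'+2\theta\lambda\le\xi$. Let $K\ge1/\theta$ and $L=\lfloor\theta K\rfloor$. For $H\subseteq[K]$ of size $L$ or $L+1$, let $\cP_H$ be $\cP_p$ with $p_j=\lambda/K$ for $j\in H$ and $p_j=\xi'/K$ otherwise. The choice of $\theta$ ensures $\sum_jp_j\le\xi$.

Draw a uniform set $H$ of size $L$ and a uniform index $i\notin H$, and let $H'=H\cup\{i\}$. Let $w$ be the function \eqref{eq:w} for $u=u_i$ and $y=\bar y$, and let $W$ be its sum over the outsiders. Let $a_j$ be the number of reports equal to $(u_j,y^*)$. The firm rejects $u_i$ on the event $G=\{a_i\le W\}$.

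We compare two laws, which treat $(H,i)$ and the strategy's randomness in the same way.
\begin{itemize}
\item Under $\PP$, all records are independent draws from $\cP_{H'}$.
\item Under $\widetilde\PP$, the members are drawn from $\cP_H$, and the outsiders from the tilted distribution $e^{tw}\cP_{H'}/(1+\lambda\beta\psi/K)$, all independently.
\end{itemize}

\paragraph{The likelihood ratio.}
With $\sigma=\cP_H(\cX^*)\le\xi$,
\[
\Lambda:=\log\frac{d\widetilde\PP}{d\PP}=-s\,C(u_i)+(n-T)\log\frac{1-\sigma}{1-\sigma-\lambda\psi/K}+tW-m\log\Big(1+\frac{\lambda\beta\psi}K\Big).
\]
Under $\widetilde\PP$, the count $C(u_i)$ has mean $\xi'r$, and $W$ has mean $r\lambda\psi'(t)/(1+\lambda\beta\psi/K)$. Both have variance $O(r)$. The count $n-T$ is binomial with parameters $n$ and $1-\sigma$. By Chebyshev's inequality,
\[
\frac{C(u_i)}r\to\xi',\qquad\frac Wr\to1+2\delta,\qquad\frac{n-T}{n(1-\sigma)}\to1
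\]
in $\widetilde\PP$-probability. After division by $r$, the second and fourth terms of $\Lambda$ tend to $\lambda\psi$ and $-\lambda\psi$. Hence $\Lambda/r\to(1+2\delta)t-\xi's=I'$ in $\widetilde\PP$-probability.

\paragraph{The budget.}
Since $\sum_ja_j\le rK$, at most $K/(1+\delta)\le(1-\delta/2)K$ indices have $a_j>(1+\delta)r$. So at least $\delta K/4$ indices outside $H$ have $a_j\le(1+\delta)r$. Under $\widetilde\PP$, the reports are independent of $i$ given $H$. Thus $\widetilde\PP\{a_i\le(1+\delta)r\}\ge\delta/4$. For large $K$ and $r$, the event $G\cap\{\Lambda\le(I'+\delta)r\}$ therefore has $\widetilde\PP$-probability at least $\delta/5$, and
\[
\PP(G)\ge\frac\delta5\,e^{-(I'+\delta)r}.
\]

\paragraph{Conclusion.}
Under $\PP$ and given $H'$, the index $i$ is uniform on $H'$ and independent of the data and the reports. Every signal point has $\cQ$-mass at least $(1-\xi)/K$. The expected failure under $\cP_{H'}$, averaged over $H'$, is therefore at least
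\[
(1-\xi)\frac{L+1}K\,\PP(G)\ge\frac{(1-\xi)\theta\delta}5\,e^{-(I'+\delta)r}.
\]
None of these estimates depends on the strategy, so $\limsup\big(-r^{-1}\log\mathcal E(n,K)\big)\le I'+\delta$. Now let $\delta\to0$ and $\xi'\to\xi$, and use \eqref{eq:Iprime}. \qed

\subsection{Proof of Theorem~\ref{thm:vc}(a)}

\begin{lemma}\label{lem:sym}
Let $X_1,X_1',\dots,X_q,X_q'$ be independent and identically distributed. Let $\cR$ be a family of VC dimension at most $d$, all of whose sets lie in a set $D$ with $\Pr\{X_1\in D\}\le\zeta$. Then
\[
\E\sup_{R\in\cR}\sum_{j=1}^q\big(\one_R(X_j')-2\cdot\one_R(X_j)\big)\le5d\log(1+2\zeta q/d).
\]
\end{lemma}

\begin{proof}
Condition on the unordered pairs $\{X_j,X_j'\}$, so that their orders are independent and uniform. For fixed $R$, each summand $V$ is $0$, is $-1$, or is uniform on $\{1,-2\}$. In every case $\E(3/2)^V\le1$.

Let $Z$ be the number of the $2q$ points that lie in $D$. The number of traces of $\cR$ on these points is at most $2^Z$. For $Z\ge d$ it is at most $(eZ/d)^d$ \citep{sauer}. It is therefore always at most $(1+Z/d)^{2d}$. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality, the conditional expectation of the supremum is at most $2d\log(1+Z/d)/\log(3/2)$. Apply Jensen's inequality again, with $\E Z\le2\zeta q$.
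\end{proof}

Let $n'=\lceil n/2\rceil$ and $n''=\lfloor n/2\rfloor\ge n/3$. Let $F(R)$ count the reports of the first $n'$ members that have features in $R$, and let $M(R)$ count the outsiders with features in $R$.

Passing from $f$ to $f^+$ corrects every report in $R_f$ and creates at most $M(R_f)$ errors. So $R_f$ contains at most $M(R_f)+\eta N$ reports. By construction, it contains at least $F(R_f)+B\,C(R_f)-(BT-n'')_+$ reports. Since $1-S=\cQ(R_f)$,
\begin{equation}\label{eq:split}
\frac{n'}2(1-S)\le\frac12\sup_{R\in\cR}\big(n'\cQ(R)-2F(R)\big)+\sup_{R\in\cR}\big(M(R)-B\,C(R)\big)+(BT-n'')_++\frac{\eta n}\alpha .
\end{equation}
We bound the expectations of the first three terms in turn.

The quantity $n'\cQ(R)$ is the expected count in $R$ of an independent sample of size $n'$ from $\cQ$. By Jensen's inequality and Lemma~\ref{lem:sym} with $\zeta=1$, the first supremum has expectation at most $5d\log(1+2n/d)$.

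For the second, add independent records to the outsiders until they form $\lceil m/n\rceil\le1/\alpha$ blocks of size $n$, with counts $M_j$. Then $M(R)-B\,C(R)\le\sum_j(M_j(R)-2C(R))$. By Lemma~\ref{lem:sym} with $\zeta=\xi$, the second supremum has expectation at most $(5d/\alpha)\log(1+2\xi n/d)$.

For the third, let $\mu=\E[BT]$. Since $B\le2/\alpha$, we have $\mu\le2\xi n/\alpha\le n/6\le n''/2$. Also $\mathrm{Var}(BT)\le B\mu$. The inequality $(z-n'')_+\le(z-\mu)^2/(4(n''-\mu))$ then gives $\E(BT-n'')_+\le B/4$. The same expectation is at most $\mu$, so
\[
\E(BT-n'')_+\le\frac2\alpha\min\{1,\xi n\}\le\frac{3d}\alpha\log\Big(1+\frac{\xi n}d\Big).
\]
Substitute these bounds into \eqref{eq:split}, divide by $n'/2\ge n/4$, and use $\log(1+2z)\le2\log(1+z)$. \qed

\subsection{Proof of Theorem~\ref{thm:vc}(b)}

\begin{lemma}\label{lem:unseen}
Consider $L\ge1$ atoms, each of probability $p\le1/2$. Let $U$ be the number of them missed by $n$ independent draws. Then $\E\min\{U,d\}\ge\frac12\min\{Le^{-2np},d\}$.
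\end{lemma}

\begin{proof}
We have $\mu:=\E U=L(1-p)^n\ge Le^{-2np}$ and $\E U^2=\mu+L(L-1)(1-2p)^n\le\mu+\mu^2$. Let $\nu=\min\{\mu,d\}$ and $\theta=\nu/\mu\le1$. Taking expectations in $\min\{U,d\}\ge\theta U-\theta^2U^2/(4d)$ gives the lower bound $\nu-(\nu+\nu^2)/(4d)\ge\nu/2$.
\end{proof}

Below, $\gtrsim$ hides positive universal constants. For $z>0$, let $\ell(z)=\max\{1,\frac13\log z\}$. Treating $z\le e^3$ and $z>e^3$ separately shows that
\begin{equation}\label{eq:ell}
\min\{ze^{-2\ell(z)},\ell(z)\}\gtrsim\log(1+z).
\end{equation}

All base labels will be $\bar y$. For a finite index set $J$, consider the class of classifiers that reject at most $d$ signal points, all with indices in $J$. It is closed under $f\mapsto f^+$, and its rejection sets have VC dimension at most $d$. The \emph{$J$-firm} minimizes training error over this class and, among the minimizers, rejects as many points as possible. Call $u_i$ \emph{lost} if the training set has at least as many copies of $(u_i,\bar y)$ as of $(u_i,y^*)$. The number of points that the $J$-firm rejects is the smaller of $d$ and the number of lost points with indices in $J$.

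Fix a strategy. It suffices to match each term of $\Gamma$ separately, on average over a random instance.

\paragraph{The first term.}
Let $z=n/d$, $\ell=\ell(z)\le n/2$ and $L=\lceil n/\ell\rceil\in[2,2n/\ell]$. Draw a uniform $L$-subset $H$ of $[L+2n]$. Let the features be uniform on $\{v_i:i\in H\}$, and use the $H$-firm.

Condition on the members' records and reports, and call $i$ unseen if no member holds $v_i$. The $U$ unseen indices of $H$ form a uniform $U$-subset of all unseen indices, of which there are at least $2n$. Select $\min\{U,d\}$ of these $U$ indices at random. At most $n$ signal points receive a report, so each selected point receives none, and is lost, with probability at least $1/2$. By Lemma~\ref{lem:unseen} and \eqref{eq:ell},
\[
\E[1-S]\ge\frac{\E\min\{U,d\}}{2L}\ge\frac14\min\Big\{e^{-2\ell},\frac{d\ell}{2n}\Big\}\gtrsim\frac dn\log\Big(1+\frac nd\Big).
\]

\paragraph{The second term.}
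If $\xi m<1$, this term is at most $\xi/\alpha\le2/n$, which is at most twice the first term. So assume $\xi m\ge1$, and set
\[
z=\xi n/d,\quad\ell=\ell(z),\quad p=\min\{\xi,\ell/n\},\quad L=\lfloor\xi/p\rfloor,\quad K=\lceil8\beta/p\rceil .
\]
Since $m\ge n$ and $\xi\le\beta\le2\alpha$, we have $mp\ge1$, $\xi/(2p)\le L\le K/2$ and $K\le18\alpha/p$. Draw a uniform $L$-subset $H$ of $[K]$. Give mass $p$ to each $u_i$ with $i\in H$, spread the remaining mass evenly over $v_1,\dots,v_K$, and use the $[K]$-firm. Each $u_i$ with $i\le K$ has $\cQ$-mass at least $1/(2K)$.

Condition on the members' records and reports, and now call $i\le K$ unseen if no member holds $u_i$. The $U$ unseen indices of $H$ form a uniform $U$-subset of at least $K/2$ unseen indices. Select $\min\{U,d\}$ of these $U$ indices at random. At most $K/4$ signal points receive more than $4n/K$ reports. So, with probability at least $1/2$, a selected point receives at most
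\[
4n/K\le mp/2\le\lfloor mp\rfloor
\]
reports. Given $H$ and the selection, the number of outsiders at that point is binomial with parameters $m$ and $p$. Such a variable is at least $\lfloor mp\rfloor$ with probability at least $1/2$ \citep{kaas}. Each selected point is therefore lost with probability at least $1/4$. By Lemma~\ref{lem:unseen} and $np\le\ell$,
\[
\E[1-S]\ge\frac{\min\{Le^{-2\ell},d\}}{16K}\gtrsim\frac1\alpha\min\{\xi e^{-2\ell},pd\}=\frac d{\alpha n}\min\{ze^{-2\ell},\ell\}.
\]
The equality uses $pd=\min\{\xi d,\ell d/n\}$ and $\xi d\ge\xi e^{-2\ell}$. Now apply \eqref{eq:ell}.

\paragraph{The third term.}
Assume $\eta>0$, and let $K=\lceil\alpha/\eta\rceil\le2\alpha/\eta$. Let the features be uniform on $v_1,\dots,v_K$. Use the $[K]$-firm with one change: if it rejects nothing, it instead rejects the point among $u_1,\dots,u_K$ with the fewest reports. This raises the training error by at most $n/(KN)\le\eta$. Some point of $\cQ$-mass $1/K$ is always rejected, so $1-S\ge\eta/(2\alpha)$. \qed

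\end{document}
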